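# Multiscale Stratified Design for Online Blocking with Optimal Discrepancy in Any Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate balance is central to randomized experiments, and it is hardest to obtain when units must be assigned as they arrive. The online blocking problem of Zhao and Zhou asks for an online split of $T$ units into two equal groups that admit a cheap perfect matching. With one continuous covariate, an offline design has constant matching cost, the pigeonhole design has cost $O(T^{1/4})$, and the optimal online rate was unknown. We prove that this rate is $\Theta(\log T)$. Our upper bound holds in every metric space: a polynomial-time design with no tuning parameters has expected cost $O(\log T)$ times the weight of the minimum spanning tree of the covariates. The same design attains the offline rate $T^{1-1/p}$, without logarithmic factors, in every dimension $p\ge2$. Our lower bound applies to all randomized online designs. We also show that the optimal rate on the interval falls to $\Theta(\sqrt{\log T})$ for independent uniform covariates.

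## 1 Introduction

Randomized experiments are the standard way to measure the effect of an intervention, from clinical trials to the A/B tests that evaluate learning systems. Their precision depends on how closely the treated and control groups resemble each other. When all covariates are known in advance, one can pair similar units and randomize within pairs (Greevy et al., 2004; Bai, 2022). The cost of the best matching between the groups is a natural measure of balance, because it equals the largest imbalance of any 1-Lipschitz function of the covariates (Kallus, 2018).

In many experiments, units arrive one at a time and need an immediate assignment. Zhao and Zhou (2022) formalized this as the *online blocking problem* and called the matching cost the *discrepancy*. For $T$ arbitrary points of $[0,1]$, offline matched pairs have discrepancy $O(1)$, while complete randomization has discrepancy of order $\sqrt T$. Their pigeonhole design balances each cell of a fixed partition and achieves $O(T^{1/4})$.

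This leaves two questions. The first is the true cost of assigning online. Applied to dyadic intervals, the signing theorem of Kulkarni et al. (2024) improves the upper bound to $O(\log T)$. However, the known lower bounds for online interval discrepancy concern the worst interval, whereas the matching cost averages over intervals. The second question is what can be achieved when covariates are given only through a distance, so that no suitable partition is available in advance.

| Design | Scheme | Discrepancy on $[0,1]$ | Any metric space |
|---|---|---|---|
| Matched pairs | Offline | $\Theta(1)$ | at most $M$ |
| Complete randomization | Online | $\Theta(\sqrt T)$ | – |
| Pigeonhole (Zhao and Zhou, 2022) | Online | $O(T^{1/4})$ | – |
| Consequence of Kulkarni et al. (2024) | Online | $O(\log T)$ | – |
| **MSD (this paper)** | Online | $O(\log T)$ | $O(M\log T)$ |
| **Lower bound (this paper)** | Online | $\Omega(\log T)$ | $\Omega(M\log T)$ |

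*Table 1: Worst-case expected discrepancy. Here $M$ is the weight of a minimum spanning tree of the covariates.*

We answer both questions (Table 1). Our Multiscale Stratified Design (MSD) opens strata online at many radii and keeps the imbalances of all strata jointly small. Our contributions are the following.

- We prove that MSD has discrepancy $O(M\log T)$ in every metric space. The main step is a routing lemma under which imbalances at different radii partly cancel.
- We prove a matching $\Omega(\log T)$ lower bound on $[0,1]$ for every online design.
- We show that MSD adapts to the dimension of the data. This determines the minimax rate of online blocking on $[0,1]^p$ for every $p$.
- We determine the optimal rate $\Theta(\sqrt{\log T})$ for independent uniform covariates on $[0,1]$.

Section 2 defines the problem, Section 3 describes the design, and Section 4 states the bounds. Section 5 reviews related work and Section 6 concludes. Proofs are in Appendix A.

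## 2 Problem Setting

Covariates $x_1,\dots,x_T$ arrive from a metric space $(\mathcal X,d)$, where $T$ is even and known. An *online design* chooses $z_t\in\{-1,1\}$ from $x_1,\dots,x_t$ and its internal randomness, subject to $\sum_t z_t=0$. The discrepancy $W$ is the minimum total distance of a perfect matching between the two groups. By Kantorovich–Rubinstein duality,

$$W=\sup\Big\{\sum_{t=1}^T z_tf(x_t):\ f\text{ is 1-Lipschitz},\ f(x_1)=0\Big\}.\tag{1}$$

On $[0,1]$ this becomes

$$W=\|D_T\|_1=\int_0^1|D_T(s)|\,ds,\qquad D_t(s)=\sum_{\tau\le t}z_\tau\mathbf 1\{x_\tau\le s\}.\tag{2}$$

Let $X=\{x_1,\dots,x_T\}$, and let $M=\mathrm{mst}(X)$ be the weight of its minimum spanning tree. Doubling that tree gives a tour of length at most $2M$. This has three consequences:

- The offline optimal discrepancy is at most $M$.
- Every $Y\subseteq X$ has $\mathrm{mst}(Y)\le2M$.
- Any $n\ge2$ points of $X$ with pairwise distances above $r$ satisfy $nr\le2M$.

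We write $|\theta|$ for the Euclidean norm, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$, and $L=\lceil\log_2T\rceil$. The letters $c,C$ denote positive absolute constants, and $C_k$ depends only on $k$.

### 2.1 Assumptions

The first assumption is the arrival model of the online blocking problem.

**Assumption 1 (Fixed Sequence).** The sequence $x_1,\dots,x_T$ is arbitrary and unknown, but it does not depend on the assignments.

The second is used only for the dimension-dependent bounds. The design does not know its parameters.

**Assumption 2 (Dimension).** There are $k,\Delta>0$ such that, for every $r>0$, any subset of $X$ with pairwise distances above $r$ has at most $\max\{1,(\Delta/r)^k\}$ points.

For example, subsets of the Euclidean cube $[0,1]^p$ satisfy Assumption 2 with $k=p$ and $\Delta=2\sqrt p$.

### 2.2 Preliminaries

The upper bound rests on one probabilistic lemma and one geometric lemma.

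**Signs with Bounded Variance.** The first lemma is known. Up to the constant, its variance bound follows from Kulkarni et al. (2024). The efficient construction couples three Gaussian walks, an idea due to Aden-Ali (2026) that builds on Liu et al. (2022). Appendix A.1 gives a full proof.

**Lemma 1.** *There is a randomized online rule that, given any fixed vectors $v_1,\dots,v_T$ with $|v_t|\le1$, outputs signs $\varepsilon_t\in\{-1,1\}$ such that*
$$\Big\|\sum_t\varepsilon_t\langle\theta,v_t\rangle\Big\|_2\le3|\theta|\quad\text{for every }\theta.$$
*Step $t$ uses only the coordinates on which $v_t$ is nonzero.*

**Routing Through a Light Graph.** Connections between strata at $L$ different radii can have total length of order $LM$. The second lemma routes all of them through one graph of weight $O(M)$. It makes no assumption on the metric.

**Lemma 2.** *Let $Y$ be a finite metric space with $\mathrm{mst}(Y)\le R$, and let $r_i=2^ir_0>0$. For $0\le i\le L$, let $E_i$ be a set of ordered pairs $(u,v)$ in $Y$ with $d(u,v)\le2r_i$. Suppose that the first points of distinct pairs in $E_i$ are more than $r_i$ apart. Then there is a graph $H$ on $Y$, with edges weighted by $d$ and total weight at most $7000R$, such that*
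$$d_H(u,v)\le193\,r_i\quad\text{for all }i\text{ and all }(u,v)\in E_i.$$

Here $d_H$ is the shortest-path distance in $H$. The proof is in Appendix A.2.

## 3 Proposed Method

The design has two parts. The first places each unit in one stratum at each of $L+1$ radii, using only the covariates. The second chooses the assignment so as to balance all of these strata at once.

### 3.1 Online Multiscale Stratification

At time $t$, let $R$ be the smallest integer power of two that is at least $\max_{s\le t}\mathrm{mst}(x_1,\dots,x_s)$. Set $R=0$ if this maximum is zero. An *epoch* is a maximal run of times with the same $R$. Every $R$ is at most $4M$, so the values of $R$ over all epochs sum to at most $8M$.

Within an epoch we use the radii $r_i=2^{i-L}R$ for $0\le i\le L$. Level $i$ keeps a list $\mathcal C_i$ of centers, which is empty when the epoch starts. To place a point $y$ at level $i$, we take the earliest center in $\mathcal C_i$ within distance $r_i$ of $y$. If there is none, $y$ is appended and becomes its own center. A new unit is placed at level 0, its center is placed at level 1, and so on.

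Because the lists only grow, a center at level $i<L$ is always sent to the same center at level $i+1$, which we call its *parent*. Level $L$ has a single center, since $r_L=R$ bounds the current diameter, and we define its parent to be $x_1$. Thus centers at level $i$ are more than $r_i$ apart, and each is within $2r_i$ of its parent.

A *stratum* $e$ consists of the units sent to one center at one level in one epoch. We write $u_e$ for that center and $u_e'$ for its parent.

### 3.2 Balancing the Strata

Give a stratum $e$ at level $i$ the tolerance
$$\sigma_e=\sigma_i=3\min\{\sqrt{L+1},\ i+1,\ L-i+1\}.$$
Then $\sum_i\sigma_i^{-2}\le(1+\pi^2/3)/9<1/2$.

The vector $v_t$ of unit $t$ has the following nonzero entries:

- the value $1/\sigma_e$ in the coordinate of each stratum $e$ that contains $t$;
- the value $1/2$ in one coordinate shared by all units;
- the value $1/2$ in one coordinate private to $t$.

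Hence $|v_t|\le1$. These vectors depend only on the covariates, so Lemma 1 applies. With $B_e=\sum_{t\in e}\varepsilon_t$ and $S=\sum_t\varepsilon_t$, it gives, for all real coefficients,

$$\Big\|\sum_e\theta_eB_e\Big\|_2\le3\Big(\sum_e\theta_e^2\sigma_e^2\Big)^{1/2},\qquad\|S\|_2\le6,\qquad\Big\|\sum_t\theta_t\varepsilon_t\Big\|_2\le6|\theta|.\tag{3}$$

We multiply all the signs by one independent fair sign, which leaves (3) unchanged.

### 3.3 The Algorithm

Algorithm 1 follows the signs $\varepsilon_t$ until one group is full. It runs in polynomial time and accesses the covariates only through distances.

**Algorithm 1: Multiscale Stratified Design (MSD)**

Draw the common fair sign. For $t=1,\dots,T$:

1. Receive $x_t$ and update $R$. If $R$ has changed, start new empty lists $\mathcal C_0,\dots,\mathcal C_L$.
2. Set $y=x_t$. For $i=0,\dots,L$, place $y$ at level $i$ and replace $y$ by its center.
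3. Form $v_t$. Let $\varepsilon_t$ be the output of Lemma 1 multiplied by the common sign.
4. If one group already has $T/2$ units, assign unit $t$ to the other group. Otherwise set $z_t=\varepsilon_t$.

Step 4 changes exactly $|S|/2$ signs, namely the last $|S|/2$ occurrences of the majority sign.

## 4 Discrepancy Analysis

Fix a function $f$ as in (1). Since $|f(x_t)|\le M$, Step 4 changes the sum in (1) by at most $M|S|$. Replacing the units of one epoch by their level-0 centers changes it by at most $Tr_0\le R$. The value of $f$ at a center telescopes along its chain of parents, which ends at $x_1$. Therefore

$$W\le M|S|+8M+\sum_RF_R,\qquad F_R=\sup_f\sum_{e\text{ in epoch }R}B_e\big(f(u_e)-f(u_e')\big).\tag{4}$$

An epoch with $R=0$ contributes nothing. Theorem 5 bounds the other terms $F_R$, and this yields the main guarantee.

**Theorem 3.** *Under Assumption 1, in any metric space, Algorithm 1 satisfies*
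$$\mathbb EW\le\|W\|_2\le C\,M\log T.$$
*If Assumption 2 also holds, then*
$$\|W\|_2\le C_k\Delta\,T^{1-1/k}\ \text{ for }k>1,\qquad\|W\|_2\le C_k\Delta\ \text{ for }k<1.$$
*In all cases, $\mathbb P(z_t=1)=1/2$ for every $t$ and $\mathrm{Cov}(z)\preceq100\,I$.*

The proof is in Appendix A.4.

**Remark 4.** For fixed potential outcomes $Y_t(1)$ and $Y_t(0)$, the error of the difference-in-means estimator is $T^{-1}\sum_tz_t(Y_t(1)+Y_t(0))$. The estimator is therefore unbiased. If $Y_t(1)+Y_t(0)$ is a $\lambda$-Lipschitz function of $x_t$, its error is at most $\lambda W/T$. For arbitrary outcomes, the covariance bound and $\sum_tz_t=0$ keep its variance within a constant factor of that under complete randomization.

### 4.1 Cost of the Strata

**Theorem 5.** *For every epoch with $R>0$,*
$$\|F_R\|_2\le C(L+1)R\qquad\text{and}\qquad\|F_R\|_2\le6\sum_{i=0}^L\sigma_i|\mathcal C_i|\,r_i,$$
*where $\mathcal C_i$ is the list at the end of the epoch.*

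The proof is in Appendix A.3. The second bound pays for each stratum separately, and in general it gives only $O(R\log^{3/2}T)$. The first bound uses Lemma 2 to make many strata share the same edges, on which their imbalances add in variance.

### 4.2 Lower Bound for All Designs

**Theorem 6.** *For every even $T$ and every randomized online design, there is a fixed sequence in $[0,1]$ on which $\mathbb EW\ge c\log T$.*

The proof, in Appendix A.5, has two steps. Each assignment affects one coefficient of $D_t$ at each of about $\log T$ scales, and a potential argument shows that a constant fraction of these coefficients must reach size $\sqrt{\log T}$. A weak-type inequality then shows that so many large coefficients force $\|D_t\|_1$ to be of order $\log T$.

Since $M\le1$ on the interval, the factor $\log T$ in Theorem 3 is optimal. For $p\ge2$, any split of $T$ grid points with spacing of order $T^{-1/p}$ has discrepancy of order at least $T^{1-1/p}$. This gives the minimax rate in every dimension.

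**Corollary 7.** *The minimax expected discrepancy of online blocking on $[0,1]^p$ is $\Theta(\log T)$ for $p=1$ and $\Theta(T^{1-1/p})$ for each fixed $p\ge2$. Algorithm 1 attains all of these rates without knowing $p$.*

**Remark 8.** The weight $M$ cannot be replaced by the offline optimum $\mathrm{OPT}$. Suppose that $T\ge6$ and that some design has $\mathbb EW\le\kappa\,\mathrm{OPT}$ on all sequences in $[0,1]$. Begin with the points $0,\delta,2\delta$. For one of them, say $a$, the other two receive equal signs with probability at least $1/3$. Let $x_4=a$.

Repeating the other two points and padding with ones gives $\mathrm{OPT}=0$, so the two copies of $a$ must receive opposite signs almost surely. Padding with ones alone then gives $\mathrm{OPT}\le2\delta$ and $\mathbb EW\ge(1-2\delta)/3$. Letting $\delta\to0$ rules out every finite $\kappa$.

**Remark 9.** Assumption 1 and randomization are both needed, by the orthogonality argument of Spencer (1977). An adversary who knows the earlier signs can choose $x_t$ so that $(\cos2\pi x_t,\sin2\pi x_t)$ is orthogonal to the signed sum of the earlier such vectors. The final sum has norm $\sqrt T$, so (1) gives $W\ge\sqrt T/(2\pi)$.

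### 4.3 Independent Covariates

The hard sequences of Theorem 6 consist of independent uniform points followed by padding. If the points remain independent up to the known horizon, a design can attend to fine scales first and coarse scales last. This improves the rate, although it still cannot match the offline constant.

**Theorem 10.** *If $x_1,\dots,x_T$ are independent and uniform on $[0,1]$, every online design has $\mathbb EW\ge c\sqrt{\log T}$. For independent covariates from any one known law on $[0,1]$, there is an online design with $\mathbb EW\le C\sqrt{\log T}$.*

The design and the proof are in Appendix A.6.

## 5 Related Work

Sequential balancing goes back to the biased coin of Efron (1971) and the minimization method of Pocock and Simon (1975). Kapelner and Krieger (2014) and Morrison and Owen (2025) pair incoming units with units held in a reservoir. Harshaw et al. (2024) and Arbour et al. (2022) use discrepancy algorithms to balance feature vectors, offline and online respectively. The closest work is that of Zhao and Zhou (2022), whose model and objective we adopt.

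Online vector balancing against a fixed sequence was developed by Alweiss et al. (2021), Liu et al. (2022), Kulkarni et al. (2024) and Aden-Ali (2026). Jiang et al. (2019) and Bansal et al. (2020) study online interval discrepancy for random points, and the latter prove an $\Omega(\sqrt{\log T})$ lower bound for the worst interval. Theorem 6 gives a larger bound for the smaller $L^1$ norm. The classical $L^1$ lower bound for planar point sets, due to Halász (1981), has order $\sqrt{\log T}$. The design in Theorem 10 adapts the Haar thinning rule of Dwivedi et al. (2019) by making its weights depend on the remaining time.

Opening a stratum when no center lies within a threshold is the leader rule (Hartigan, 1975). AlQuabeh et al. (2023) use such a rule at one radius to stratify a stream for variance reduction, and nested versions underlie cover trees (Beygelzimer et al., 2006). Bounding each level by $O(M)$ is standard for online Steiner trees (Imase and Waxman, 1991). Our proof of Lemma 2 charges new edges to a decreasing potential, as in the analysis of light spanners (Chechik and Wulff-Nilsen, 2016; Le and Solomon, 2023). It also uses a weak form of the results on spanning trees with many leaves (Kleitman and West, 1991), which we prove directly.

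## 6 Conclusion

We determined the minimax discrepancy of online blocking in every dimension. On the cube, assigning online costs a factor $\Theta(\log T)$ with one continuous covariate and only a constant factor with two or more. One design attains these rates and stays within $O(\log T)$ of the spanning tree weight in any metric space. Our constants are large and we have not evaluated the design empirically. The $\sqrt{\log T}$ upper bound also requires a known covariate law.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $\xi,\xi'$ be independent standard Gaussian vectors. For $i=1,2,3$, set
$$G^i=\cos(2\pi i/3)\,\xi+\sin(2\pi i/3)\,\xi'.$$
Each $G^i$ is standard Gaussian, and their sum is zero. Each coordinate can be drawn when it is first needed.

On receiving $v$, compute
$$\rho_i^\pm=\min\{1,\exp(\mp\langle G^i,v\rangle-|v|^2/2)\}.$$
We have $\rho_i^++\rho_i^-\ge1$: either one term equals 1, or their sum is $2e^{-|v|^2/2}\cosh\langle G^i,v\rangle\ge2e^{-1/2}$. Draw $U_i$ uniformly from $[0,1]$. Call $+1$ *allowed* for $i$ if $U_i\le\rho_i^+$, and call $-1$ allowed if $U_i\ge1-\rho_i^-$. At least one sign is allowed for each $i$.

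We construct a $3\times6$ table with entries in $\{-1,0,1\}$. Row $i$ will contain each of its allowed signs exactly twice, with zeros elsewhere, and each column will sum to $\pm1$. Let $m$ be the number of rows with two allowed signs. First fill $m$ columns with three nonzero entries that are not all equal:

- If $m=1$, use the two forced signs, and give the remaining row the opposite of one of them.
- If $m=2$, use two columns, each with the forced sign in its row and $+1,-1$ in the other two rows.
- If $m=3$, use $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$.

There remain $6+2m-3m=6-m$ nonzero entries. Put one in each remaining column.

Choose a uniformly random column $(\delta_1,\delta_2,\delta_3)$. Output $\varepsilon=\delta_1+\delta_2+\delta_3$, and replace each $G^i$ by $G^i+\delta_iv$.

Given the past, $G^i$ moves by $\pm v$ with probability $\rho_i^\pm/3$. This is a Metropolis step for the standard Gaussian density $\gamma$, since the flow between $g$ and $g+v$ equals $\min\{\gamma(g),\gamma(g+v)\}/3$ in both directions. Each $G^i$ therefore remains standard Gaussian. At the end, $\sum_t\varepsilon_tv_t=G^1+G^2+G^3$, and the triangle inequality in $L^2$ proves the lemma. ∎

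### A.2 Proof of Lemma 2

We treat each residue class of $i$ modulo 9 separately. For each class, we start from the same minimum spanning tree of $Y$ and add edges of total weight at most $768R$. The union of the nine graphs then has weight at most $(1+9\cdot768)R\le7000R$.

Fix a class and process its levels in increasing order. View each edge of the current graph $H$ as an interval of the same length. We always have $d_H\ge d$ on $Y$.

**Invariant.** Before processing a level of radius $r$, we have a finite metric tree $\Gamma$ of total length $|\Gamma|$, a 1-Lipschitz map $\phi:\Gamma\to H$, and a map $\pi:Y\to\Gamma$ such that
$$d_H(y,\phi\pi y)\le r/4\quad\text{for all }y\in Y.\tag{5}$$
Initially $\Gamma=H$ and both maps are inclusions. Adding edges to $H$ preserves these properties.

Call a pair $(u,v)$ of this level *long* if $d_\Gamma(\pi u,\pi v)>192r$. By (5), every other pair already has $d_H(u,v)\le193r$. Add the $b$ long pairs to $H$ as edges, at cost at most $2rb$. If $b=0$, keep $\Gamma$.

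If $b>0$, we construct a new tree of length at most $|\Gamma|-rb/384$ that satisfies (5) with $97r$ on the right. The next radius is $512r$, and $97r\le512r/4$, so the invariant continues. The total added weight is then at most $768$ times the initial length of $\Gamma$, as required.

**Step 1: cutting the tree.** Put $s=32r$, and note that $|\Gamma|>s$. Root $\Gamma$. While the remaining tree has length at least $s$, take a point $y$ farthest from the root such that the part below $y$ has length at least $s$. Such a point exists because these points form a nonempty closed set.

Each branch below $y$ has length at most $s$, so some union of these branches has length in $[s,2s]$. Cut off this union as a closed *piece*, leaving a copy of $y$ behind. At the end, merge the remainder into the last piece.

Every piece is now a subtree with length in $[s,3s]$. Join each piece except the last to one later piece that contains its cut point. The pieces become the vertices of a tree $\mathcal T$ in which adjacent pieces share a point. Assign each point of $\Gamma$ to one piece that contains it.

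**Step 2: adding links.** For distinct long pairs $(u,v)$ and $(\tilde u,\tilde v)$, inequality (5) gives
$$d_\Gamma(\pi u,\pi\tilde u)\ge d(u,\tilde u)-r/2>r/2.$$
A piece has a closed tour of length at most $6s=192r$, so it holds at most 384 of the points $\pi u$. Hence $n\ge b/384$ pieces hold such a point.

For each of these $n$ pieces, choose one long pair $(u,v)$ with $\pi u$ in the piece, and add a *link* to the piece holding $\pi v$. Since $d_\Gamma(\pi u,\pi v)>6s$, the two pieces are distinct and are not adjacent in $\mathcal T$. Let $\mathcal G$ consist of $\mathcal T$ and these links.

**Step 3: finding many leaves.** We claim that $\mathcal G$ has a spanning tree with at least $n/8$ leaves. If $\mathcal T$ has that many leaves, use $\mathcal T$. Otherwise, at least $7n/8$ of the chosen pieces have three or more distinct neighbors in $\mathcal G$.

Take a maximal family of vertex-disjoint three-edge stars in $\mathcal G$. By maximality, every vertex with at least three neighbors lies in a star or is adjacent to one. Attach each such vertex outside the stars to a star by one edge. This gives a forest on at least $7n/8$ vertices, in which a component with $q$ vertices has at least $\max\{3,q-4\}$ leaves.

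A tree with at least two vertices has exactly $2+\sum_w(\deg w-2)_+$ leaves. In each component, the sum $\sum_w(\deg w-2)_+$ is therefore at least $\max\{1,q-6\}\ge q/7$. Extending the forest to a spanning tree can only increase degrees. The resulting tree has at least $n/8$ leaves.

**Step 4: shortening the tree.** Take disjoint copies of the pieces and join them according to this spanning tree. For an edge of $\mathcal T$, identify the two copies of the shared point. For a link, insert an interval of length $3r$ between $\pi u$ and $\pi v$. The pair $(u,v)$ is now an edge of $H$, so $d_H(\phi\pi u,\phi\pi v)\le5r/2$. Thus $\phi$ extends to a 1-Lipschitz map on the new tree.

Delete each leaf piece except for its single attachment point. Whenever $\pi y$ was assigned to such a piece, move it to that point. It moves by at most $3s=96r$, so (5) holds with $97r$ on the right. The new length is at most
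$$|\Gamma|+3rn-32r\cdot\frac n8=|\Gamma|-rn\le|\Gamma|-\frac{rb}{384}.\qquad∎$$

### A.3 Proof of Theorem 5

For a stratum $e$ at level $i$, we have $|f(u_e)-f(u_e')|\le2r_i$, and $\|B_e\|_2\le3\sigma_i$ by (3). The triangle inequality gives the second bound.

For the first bound, let $Y$ contain all points received by the end of the epoch, so that $\mathrm{mst}(Y)\le R$. Apply Lemma 2 to the pairs $(u_e,u_e')$. Let $P_e$ be a shortest path from $u_e$ to $u_e'$ in the resulting graph $H$. The graph and the paths depend only on the covariates.

For an edge $h$ of $H$, let $w_h$ be its length and let $n_h$ be the number of paths that use it. We have $|\mathcal C_i|r_i\le2R$. This follows from the packing bound of Section 2 when $|\mathcal C_i|\ge2$, and from $r_i\le R$ otherwise. Hence
$$\sum_hw_hn_h\le193\sum_i|\mathcal C_i|r_i\le386(L+1)R.$$

Telescoping $f$ along each path gives
$$F_R\le\sum_hw_h\Big|\sum_{e:\,h\in P_e}\pm B_e\Big|,$$
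where the deterministic signs record the direction in which $h$ is crossed. By (3) and $\sigma_e\le3\sqrt{L+1}$, the inner sum has $L^2$ norm at most $9\sqrt{(L+1)n_h}$. The Cauchy–Schwarz inequality now gives
$$\|F_R\|_2\le9\sqrt{L+1}\,\Big(\sum_hw_h\Big)^{1/2}\Big(\sum_hw_hn_h\Big)^{1/2}\le C(L+1)R.\qquad∎$$

### A.4 Proof of Theorem 3

By (3) and (4), $\|W\|_2\le14M+\sum_R\|F_R\|_2$. The first bound of Theorem 5 and $\sum_RR\le8M$ give $\|W\|_2\le CM\log T$.

Now let Assumption 2 hold. Any $j\ge2$ points of $X$ include two within distance $\Delta j^{-1/k}$. Repeatedly joining such a pair and removing one of its points shows that
$$M\le\Delta\sum_{j=2}^Tj^{-1/k}.\tag{6}$$
We also have $|\mathcal C_i|r_i\le r_i+\min\{2R,\Delta^kr_i^{1-k}\}$, and $\sum_i\sigma_ir_i\le3R\sum_{j\ge0}(j+1)2^{-j}=12R$. By the second bound of Theorem 5,
$$\|W\|_2\le CM+6\sum_R\sum_i\sigma_i\min\{2R,\Delta^kr_i^{1-k}\}.\tag{7}$$

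**Case $k>1$.** Put $V=\Delta T^{1-1/k}$, so that $M\le C_kV$ by (6). Use $r_i\ge2^iR/(2T)$ and $\min\{a,b\}\le a^{1-1/(2k)}b^{1/(2k)}$ to obtain
$$\min\{2R,\Delta^kr_i^{1-k}\}\le C_k\sqrt{RV}\;2^{-i(k-1)/(2k)}.$$
Since $\sigma_i\le3(i+1)$, the inner sum in (7) is at most $C_k\sqrt{RV}$. Summing over powers of two $R\le4M$ gives $\|W\|_2\le C_kV$.

**Case $k<1$.** Here $M\le C_k\Delta$ by (6). Since $\sigma_i\le3(L-i+1)$, the inner sum in (7) is at most $C_k\Delta^kR^{1-k}$. Summing over $R\le4M$ gives $\|W\|_2\le C_k\Delta$.

Finally, the common fair sign makes $z$ and $-z$ equal in law, so $\mathbb P(z_t=1)=1/2$. The vectors $z$ and $\varepsilon$ differ in $|S|/2$ positions, so $|z-\varepsilon|^2=2|S|$. By (3),
$$\|\langle\theta,z\rangle\|_2\le6|\theta|+\sqrt{2\,\mathbb E|S|}\;|\theta|\le10|\theta|.\qquad∎$$

### A.5 Proof of Theorem 6

**Test functions.** Let $n=\lfloor\log_{64}T\rfloor$, so that $8^n\le\sqrt T$. Let $I$ range over the 8-adic subintervals of $[0,1)$ of lengths $8^{-j}$, for $0\le j<n$. Then $\sum_I|I|=n$.

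Let $\Psi$ be the piecewise linear function with values
$$0,\ 1,\ 0,\ -1,\ 0,\ -1,\ 0,\ 1,\ 0$$
at $0,\frac18,\dots,1$. Let $\Psi_I$ be $\Psi$ with its argument rescaled to $I$, extended by zero. For $x$ uniform on $I$, the value $|\Psi_I(x)|$ is uniform on $[0,1]$. In particular, $\int\Psi_I^2=|I|/3$.

The function $\Psi_J$ has mean zero and is symmetric about the midpoint of $J$, so it is orthogonal to affine functions on $J$. If $J\subsetneq I$, then $\Psi_I$ is affine on $J$. The functions $\Psi_I$ are therefore pairwise orthogonal.

Define
$$c_I(t)=\sum_{\tau\le t}z_\tau\Psi_I(x_\tau)=-\int_0^1D_t\,\Psi_I',\qquad q_t(A)=\frac1n\sum_I|I|\,\mathbf 1\{|c_I(t)|\ge A\}.\tag{8}$$

**Lemma 11.** *For every $A>0$, we have $\|D_t\|_1\ge A\sqrt n\,q_t(A)^{3/2}/1536$.*

*Proof.* Write $q=q_t(A)$, and assume $q>0$. Let $\mathcal F_j$ be generated by the 8-adic intervals of length $8^{-j}$. With respect to Lebesgue measure, put
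$$g_j=\mathbb E[D_t\mid\mathcal F_{j+1}]-\mathbb E[D_t\mid\mathcal F_j].$$
The weak-type inequality for the martingale square function (Burkholder, 1973, Theorem 3.1) gives, for every $\lambda>0$,
$$\lambda\,\Big|\Big\{s:\Big(\sum_jg_j(s)^2\Big)^{1/2}\ge\lambda\Big\}\Big|\le3\|D_t\|_1.\tag{9}$$

Let $|I|=8^{-j}$. The derivative $\Psi_I'$ has mean zero and equals a constant $\pm8/|I|$ on each child of $I$. Hence $|c_I(t)|=|\int_Ig_j\Psi_I'|\le8\max_I|g_j|$. If $|c_I(t)|\ge A$, then $|g_j|\ge A/8$ on at least one child of $I$.

Let $N(s)$ count the levels $j<n$ with $|g_j(s)|\ge A/8$. We have shown that $\int N\ge qn/8$. Since $N\le n$, the set where $N\ge qn/16$ has measure at least $q/16$. Apply (9) with $\lambda=A\sqrt{qn}/32$. ∎

**Reduction to random points.** The sequence $(0,1,\dots,1)$ forces $W=1$. By adjusting $c$, we may therefore assume that $n\ge784$.

Suppose that a design has $\mathbb EW\le w$ on every fixed sequence. Run it on independent uniform points. On the padded sequence $(x_1,\dots,x_t,1,\dots,1)$, its first $t$ assignments have the same law, and its discrepancy is $\|D_t\|_1$ by (2). Consequently,
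$$\mathbb E\|D_t\|_1\le w\quad\text{for every }t\le T.\tag{10}$$

**Potential.** Put $A=\sqrt n/14-1\ge\sqrt n/28$, and write $q_t=q_t(A)$. Let $\varphi$ be the convex function with $\varphi(0)=0$ whose derivative is the identity clipped to $[-A-1,A+1]$. For $|y|\le1$,
$$\varphi(a+y)\ge\varphi(a)+\varphi'(a)y+\tfrac12y^2\,\mathbf 1\{|a|<A\}.$$

Let $\Phi_t=\sum_I\varphi(c_I(t))$. The point $x_{t+1}$ is uniform and independent of the past. However $z_{t+1}$ depends on it,
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\ge-\int_0^1\Big|\sum_I\varphi'(c_I(t))\Psi_I\Big|+\frac{n(1-q_t)}6.$$
By orthogonality and the Cauchy–Schwarz inequality, the integral is at most $(A+1)\sqrt{n/3}\le n/24$. There are two cases.

*Case 1: $\mathbb Eq_t>1/2$ for some $t<T$.* Lemma 11, Jensen's inequality and (10) give
$$w\ge\frac{A\sqrt n}{1536\cdot2^{3/2}}\ge cn.$$

*Case 2: $\mathbb Eq_t\le1/2$ for all $t<T$.* Each step increases $\mathbb E\Phi_t$ by at least $n/24$, so $\mathbb E\Phi_T\ge nT/24$. On the other hand, (8) gives
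$$\Phi_T\le(A+1)\sum_I|c_I(T)|\le\frac{\sqrt n}{14}\sum_{j<n}8^{j+1}\|D_T\|_1\le\frac{\sqrt{nT}}7\|D_T\|_1.$$
By (10), $w\ge\frac7{24}\sqrt{nT}\ge cn$.

In both cases $w\ge c\log T$. ∎

### A.6 Proof of Theorem 10

**Lower bound.** We use the notation of Appendix A.5. For bounded $T$, the claim holds because $W$ is at least the smallest gap between the points. We may therefore assume $n\ge1$.

Fix $I$. It receives no point with probability at most $e^{-\sqrt T}\le1/4$. Otherwise, condition on the index $\tau$ of its last point and on the history before time $\tau$. The point $x_\tau$ is then uniform on $I$, and
$$|c_I(T)|\ge\big|\,|c_I(\tau-1)|-|\Psi_I(x_\tau)|\,\big|.$$
Since $|\Psi_I(x_\tau)|$ is uniform on $[0,1]$, the right side is below $1/8$ with probability at most $1/4$. Thus $\mathbb Eq_T(1/8)\ge1/2$. Lemma 11 and Jensen's inequality give $\mathbb EW\ge c\sqrt n$.

**The design.** First suppose that the points are uniform. Let $\mathcal H$ consist of the constant function 1 and the Haar functions of the dyadic intervals of lengths $2^{-j}$, for $0\le j<L$. Each Haar function equals $1$ on the left half of its interval and $-1$ on the right half. Let $p_h$ be the length of the support of $h$, and let $b_h(t)=\sum_{\tau\le t}\varepsilon_\tau h(x_\tau)$.

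At time $t$, put $m=T-t+1$ and
$$a_h(m)=\tfrac18(mp_h)^{-1/4}\,\mathbf 1\{mp_h\ge1\}.$$
Draw $\varepsilon_t\in\{-1,1\}$ with conditional mean
$$-\sum_{h\in\mathcal H}a_h(m)\,\mathrm{sgn}(b_h(t-1))\,h(x_t).$$
This is possible because the mean has absolute value at most $\frac18\big(1+(1-2^{-1/4})^{-1}\big)<1$. Obtain $z_t$ by Step 4 of Algorithm 1.

**Each coefficient has bounded variance.** Fix $h$, and write $p=p_h$ and $a=a_h$. Given the past, $b_h$ changes with probability $p$. By orthogonality of $\mathcal H$, its mean change is $-pa(m)\,\mathrm{sgn}(b_h)$.

Thus $|b_h|$ has the law of the chain $Q_t=|Q_{t-1}+\zeta_t|$ started at zero. Here the $\zeta_t\in\{-1,0,1\}$ are independent, with $\mathbb P(\zeta_t=\pm1)=p(1\mp a(m))/2$. Considering the last visit to zero gives
$$Q_T\le1+\max_{0\le m\le T}Z_m,$$
where $Z_m$ is the sum of the last $m$ increments.

For $\ell\ge1$ and $m\ge2^\ell/p$, the increments with remaining time in $(2^{\ell-1}/p,2^\ell/p]$ show that $\mathbb EZ_m\le-\lambda_\ell$, where $\lambda_\ell=2^{3\ell/4}/16$. Let
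$$N_\ell=\max_{m\le\min\{T,\,2^{\ell+1}/p\}}|Z_m-\mathbb EZ_m|.$$
The centered increments in this range are bounded by 2 and have total variance at most $2^{\ell+1}$. The inequalities of Doob and Rosenthal give $\mathbb EN_\ell^8\le C2^{4\ell}$. Using $\mathbb EZ_m\le0$ and $(y-\lambda)_+^2\le y^8/\lambda^6$, we obtain
$$\mathbb E\big(\max_mZ_m\big)^2\le\mathbb EN_0^2+\sum_{\ell\ge1}\frac{\mathbb EN_\ell^8}{\lambda_\ell^6}\le C+C\sum_{\ell\ge1}2^{-\ell/2}.$$
Hence $\mathbb Eb_h(T)^2\le C$ for every $h$.

**Nested coefficients are uncorrelated.** Let $h'$ be the Haar function of an interval $J$. Let $h$ be the constant function or the Haar function of an interval strictly containing $J$. Exchanging the two halves of $J$ by translation preserves the uniform law. It also permutes $\mathcal H$ up to signs and preserves support lengths, so the rule above is unchanged. The exchange fixes $b_h$ and negates $b_{h'}$. Therefore $\mathbb E[b_h(T)b_{h'}(T)]=0$.

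**The discrepancy.** Let $s$ be a multiple of $2^{-L}$. The indicator of $[0,s)$ is a combination of the constant function and at most $L$ nested Haar functions, with coefficients bounded by 1. The last two paragraphs give
$$\mathbb E\Big(\sum_t\varepsilon_t\mathbf 1\{x_t<s\}\Big)^2\le C(L+1).$$
Rounding a general $s$ down to such a multiple affects at most $T2^{-L}\le1$ points in expectation. Step 4 changes the sum by at most $|\sum_t\varepsilon_t|$, which has bounded expectation. It follows that
$$\sup_s\mathbb E|D_T(s)|\le C\sqrt{\log T}.$$

For a known law with distribution function $F$, run the design on the randomized probability transforms $U_t$ of the covariates. These are independent and uniform, and for each $s$ we have $\mathbf 1\{x_t\le s\}=\mathbf 1\{U_t\le F(s)\}$ almost surely. The same pointwise bound therefore holds. Integrating it in (2) completes the proof. ∎
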